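# Almost Lipschitz Stability for a Hidden Boundary and Its Friction Coefficient in Elliptic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an inaccessible boundary and of its Tresca friction coefficient, in the scalar model and in isotropic elasticity. The loads act in a small remote ball and range over a bounded subset of a fixed finite-dimensional space. Only the work of each load is measured. We prove that these data determine the boundary and the coefficient simultaneously, with a global Hölder estimate whose exponent tends to one as the a priori smoothness increases. This contrasts with the logarithmic stability of the corresponding linear problems. The only exception is the planar Laplace equation, for which we prove exponential instability. On a known boundary in dimension $d$, a coefficient with $m\ge2$ bounded derivatives is recovered with exponent $m/(m+d)$. The gain comes from the nonsmoothness of the law: in the scalar model, the usual smoothing of the absolute value restores exponential instability. We also treat scalar Signorini obstacles and obtain an error bound for reconstruction by truncated ADMM.

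## 1. Introduction

Contact surfaces and corroded walls are rarely accessible, so their position and properties must be inferred from remote measurements. For linear boundary conditions, such problems are severely ill-posed. Logarithmic stability holds for an unknown boundary [2], for a Robin coefficient [3], and for both together [15]. For an unknown boundary, the logarithm cannot be removed even when all measurements are available [8].

Friction leads to a variational inequality of the second kind [9, 10]. Mezzan, Ouakrim and Zafrar [13] identify its coefficient by the alternating direction method of multipliers (ADMM), and advocate leaving the friction law unsmoothed. Their identifiability result uses data on the friction boundary itself and assumes that the stick zone has measure zero. Burman, Knöller, Oksanen and Rupp [4] use remote data, with a smoothed law and a finite-dimensional unknown. A dynamic friction problem is treated by quantitative unique continuation in [6]. For Signorini obstacles, uniqueness from one measurement is proved in [7], and Wang [17] obtains double-logarithmic stability from the same data. Zhao [18] proves uniqueness of the obstacle and of its gap function from the local Dirichlet-to-Neumann map. The classical obstacle problem is studied in [5].

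The present paper shows that the transition from stick to slip removes the exponential ill-posedness. Suppose that the work of the loads in a suitable finite-dimensional ball is known up to an error $\delta$. Our main result, Theorem 2, states that the boundary and the coefficient are then known up to $C\delta^\theta$. Here $\theta<1$ is arbitrary, provided that sufficiently many derivatives are bounded a priori. No analyticity, finite-dimensionality or closeness of the unknowns is assumed. To our knowledge, no Hölder estimate of this kind was known, even for the coefficient alone. The proof has three ingredients.

- **Critical loads.** A single finite-dimensional space contains loads whose traction touches the friction bound quadratically at any prescribed point.
- **Small slip patches.** Increasing such a load by the factor $1+r^2$ produces slip concentrated at scale $r$, with integral at least $cr^{d+2}$. The work of the load therefore gives pointwise information at polynomial cost.
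- **Ellipticity.** This information determines an operator applied to the displacement of the boundary. The operator is elliptic, of order $1$ in elasticity, of order $-1$ in the scalar model for $d\ge3$, and of order $-3$ for $-\Delta+\kappa$ with $\kappa>0$ in the plane.

Several tools are borrowed. Runge approximation is used to activate a contact condition in [18]. Energy comparison combined with localized solutions is familiar from the monotonicity method [11]. The passage from a linearized estimate to a Hölder estimate follows Stefanov and Uhlmann [16], and the entropy argument for instability is Mandache's [12].

Section 2 formulates the problem. Section 3 constructs the critical loads and proves identifiability, as well as stability on a known boundary. Section 4 proves the main theorem. Section 5 gives the instability results and the application to ADMM, and Section 6 concludes.

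## 2. Forward and Inverse Problem Setting

Let $B\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain and let $\omega\Subset B$ be an open ball. An *obstacle* is a nonempty open set $D\Subset B\setminus\overline\omega$ of class $C^2$ such that $\Omega=B\setminus\overline D$ is connected. We write $\Gamma=\partial D$ and denote by $\nu$ the outer normal of $\Omega$.

The $W^{k,\infty}$ norm is written $\|\cdot\|_k$, and $\|f\|$ is the norm of $L^2(\omega)$. Gradients of functions defined on $\Gamma$ are tangential. Such a function is *flat at $x$* if it vanishes at $x$ together with its gradient.

### 2.1. The Direct Problem

We treat two models together.

**(S)** The state is scalar, $L=\Delta-\kappa$ with a constant $\kappa\ge0$, $P=1$, and
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v+\kappa uv .$$
The operator of [13] corresponds to $\kappa=1$.

**(E)** The state takes values in $\mathbb R^d$, $L=\Delta+(\lambda+1)\nabla\operatorname{div}$ with a constant $\lambda>-2/d$, $P=I-\nu\otimes\nu$, and
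$$a(u,v)=\int_\Omega2\nabla^su:\nabla^sv+\lambda\operatorname{div}u\operatorname{div}v .$$
Here $\nabla^s$ is the symmetric gradient, and the shear modulus is normalized to one.

Let $V=\{v\in H^1(\Omega):v=0\text{ on }\partial B,\ v=Pv\text{ on }\Gamma\}$. The load is $f\in L^2(\omega)$, and the friction coefficient is a positive function $g$ on $\Gamma$.

**Problem (PV).** *Find $u_f\in V$ such that*
$$a(u_f,v-u_f)+\int_\Gamma g|v|-\int_\Gamma g|u_f|\ge\int_\omega f\cdot(v-u_f)\qquad\forall v\in V.$$

This problem has a unique solution, which depends Lipschitz continuously on $f$ [9, 10].

### 2.2. The Inverse Problem

The measured quantity is the work
$$W(f)=\int_\omega f\cdot u_f .$$
A *load set* $\mathcal F$ is a closed $L^2$ ball, centred at $0$, in a finite-dimensional subspace of $C_c^\infty(\omega)$.

Fix $M\ge2$. For $m\geq3$, let $\mathcal D_m$ consist of the obstacles with $\operatorname{dist}(D,\partial B\cup\omega)\ge1/M$ whose signed distance function has $W^{m,\infty}$ norm at most $M$ on the $1/M$-neighbourhood of $\Gamma$. Set
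$$\mathcal G_m(\Gamma)=\{g:g\ge1/M,\ \|g\|_m\le M\},\qquad\mathcal A_m=\{(D,g):D\in\mathcal D_m,\ g\in\mathcal G_m(\Gamma)\}.$$

**Problem (IP).** *Determine $(D,g)\in\mathcal A_m$ from the values of $W$ on a load set $\mathcal F$.*

For two pairs we put
$$\delta=\sup_{f\in\mathcal F}|W_1(f)-W_2(f)|.$$
Their distance $\operatorname{dist}((D_1,g_1),(D_2,g_2))$ is the Hausdorff distance between the graphs $\{(x,g_j(x)):x\in\Gamma_j\}$. It controls both the boundaries and the coefficients.

We use two standard geometric facts. First, if the signed distance functions of $D_1,D_2\in\mathcal D_m$ are uniformly close, the implicit function theorem gives
$$\Gamma_2=\Phi(\Gamma_1),\qquad\Phi(x)=x+h(x)\nu(x),\qquad\|h\|_{m-1}\le C,\tag{2.1}$$
and $\|h\|_{m-2}$ is small by interpolation. Second, by the Arzelà–Ascoli theorem, $\mathcal A_m$ is compact for the convergence of $h$ and $g\circ\Phi$ in $C^{m-2}$.

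Unless stated otherwise, obstacles belong to $\mathcal D_m$ with $m\ge m_0$, where $m_0$ is a sufficiently large integer depending on $d$. Constants $c,C$ are uniform over the class. In particular, this holds for the Poincaré and Korn inequalities and for the Sobolev and Schauder estimates for Dirichlet problems [1].

### 2.3. Reduction to the Friction Boundary

Let $U_f\in H_0^1(\Omega)$ solve $-LU_f=f$. Let $\mathcal H\phi$ solve $Lv=0$ with $v=\phi$ on $\Gamma$ and $v=0$ on $\partial B$. On $\Gamma$, define
$$b_f=-\partial_\nu U_f,\qquad p_f=Pb_f,\qquad\Lambda\phi=\partial_\nu\mathcal H\phi.$$
Set also $Q(\phi)=a(\mathcal H\phi,\mathcal H\phi)$ and $W^0(f)=\int_\omega f\cdot U_f$. Since $\omega$ is away from $\Gamma$, we have $\|b_f\|_{C^{m-2,1/2}}\le C\|f\|$.

On an open part of $\Gamma$ where $v=0$, the image under $P$ of the conormal derivative of $v$ is $P\partial_\nu v$, in both models. Green's formula therefore gives $u_f=U_f+\mathcal H\phi_f$, where $\phi_f$ minimizes
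$$I_f(\phi)=\tfrac12Q(\phi)+\int_\Gamma(g|\phi|-p_f\cdot\phi),\qquad\phi=P\phi\in H^{1/2}(\Gamma).$$
Moreover,
$$Q(\phi_f)+\int_\Gamma g|\phi_f|=\int_\Gamma p_f\cdot\phi_f=W(f)-W^0(f).\tag{2.2}$$
In particular,
$$W(f)=W^0(f)\iff\phi_f=0\iff|p_f|\le g\text{ on }\Gamma.\tag{2.3}$$

Let $e(f)=\min I_f$. The concave function $t\mapsto e(tf)$ has derivative $-\int_\Gamma p_f\cdot\phi_{tf}$, so
$$e(f)=-\int_0^1\big(W(tf)-W^0(tf)\big)\frac{dt}t.\tag{2.4}$$
For each load set there is $t_0\in(0,1)$ such that $\phi_{tf}=0$ for all $t\le t_0$, all $f\in\mathcal F$ and all admissible pairs. Thus the integrand vanishes for $t\le t_0$, and $W^0(tf)=(t/t_0)^2W(t_0f)$. It follows that
$$|e_1(f)-e_2(f)|\le C\delta\qquad\forall f\in\mathcal F.\tag{2.5}$$

## 3. Critical Loads, Identifiability, and Stability of the Coefficient

### 3.1. Perturbation of the Boundary

Consider two pairs related by (2.1), with $\|h\|_4$ small, and set
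$$\rho=\|h\|_4+\|g_2\circ\Phi-g_1\|_1 .$$
Objects without an index refer to the first pair. Let $J$ be the surface Jacobian of $\Phi$. In (E), let $S(x)$ be the rotation that takes $\nu(x)$ to $\nu_2(\Phi(x))$ and fixes the vectors orthogonal to both. In (S), let $S=1$.

Evaluating the functional of the second pair at $(S\phi)\circ\Phi^{-1}$ gives
$$\tilde I_f(\phi)=\tfrac12\tilde Q(\phi)+\int_\Gamma(\tilde g|\phi|-\tilde p_f\cdot\phi),\qquad\tilde g=J\,g_2\circ\Phi,\quad\tilde p_f=JS^{-1}\,p_{2,f}\circ\Phi .$$
We also define
$$\mathcal L_fh=-P\Lambda(hb_f)-hP\partial_\nu^2U_f+(b_f\cdot\nu)\nabla h,\tag{3.1}$$
where the last term is omitted in (S). Since $U_f=LU_f=0$ on $\Gamma$, the value $\partial_\nu^2U_f(x)$ is a linear function of $b_f(x)$ and $\nabla b_f(x)$. Its coefficients depend only on $\nu$ and the curvature.

**Lemma 1.** *For $k\le m-5$ we have $\|b_{2,f}\circ\Phi-b_f\|_k\le C\|h\|_{k+3}\|f\|$. Furthermore,*
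$$|\tilde Q-Q|\le C\rho\,Q,\qquad\|\tilde g-g\|_1\le C\rho,\qquad\|\tilde p_f-p_f\|_1\le C\|h\|_4\|f\|.\tag{3.2}$$
*At every point where $p_f(x)=0$,*
$$|p_{2,f}(\Phi(x))-\mathcal L_fh(x)|\le C\|h\|_4^2\|f\|.\tag{3.3}$$

*Proof.* Extend $h\nu$ constantly along normals and cut it off within distance $1/(2M)$ of $\Gamma$. This gives a field $X$ such that $\Phi=\mathrm{id}+X$ maps $\Omega_1$ diffeomorphically onto $\Omega_2$.

Put $U=U_f$, $\tilde U=U_{2,f}\circ\Phi$ and $L_\Phi v=(L(v\circ\Phi^{-1}))\circ\Phi$. The coefficients of $L_\Phi$ are smooth functions of $\nabla X$ and $\nabla^2X$, and the part of $L_\Phi$ that is linear in $X$ is $[X\cdot\nabla,L]$. We have $L_\Phi(\tilde U-U)=(L-L_\Phi)U$, with zero boundary values. Schauder estimates give
$$\|\tilde U-U\|_{C^{k+2,1/2}}\le C\|h\|_{k+3}\|f\|.$$
On $\Gamma$ we have $-\partial_\nu\tilde U=(\nu\cdot\nu_2\circ\Phi)\,b_{2,f}\circ\Phi$. This proves the first assertion, and the last two bounds in (3.2) follow.

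Extend $S$ to $\Omega$ with $\|S-I\|_1\le C\rho$. The substitution $v\mapsto(Sv)\circ\Phi^{-1}$ changes $a(v,v)$ by a factor $1+O(\rho)$. Since $Q(\phi)$ is the least energy of an extension of $\phi$, the first bound in (3.2) follows.

Finally, $Z=\tilde U-U-X\cdot\nabla U-\mathcal H(hb_f)$ vanishes on $\partial\Omega$. As $X=0$ near $\overline\omega$,
$$LZ=(L-L_\Phi)(\tilde U-U)-\big(L_\Phi-L-[X\cdot\nabla,L]\big)U .$$
Hence $\|Z\|_1\le C\|h\|_4^2\|f\|$. Using $\nu_2\circ\Phi=\nu-\nabla h+O(\|h\|_1^2)$, we obtain
$$b_{2,f}\circ\Phi=b_f-h\partial_\nu^2U-\Lambda(hb_f)+O(\|h\|_4^2\|f\|).$$
This gives (3.3) in (S). In (E), apply $P_2\circ\Phi=P+\nu\otimes\nabla h+\nabla h\otimes\nu+O(\|h\|_1^2)$ and use that $b_f(x)$ is normal. ∎

The estimate for $\tilde U-U$, together with (3.2) and the strong convexity of $I_f$, shows that $W(f)$ is continuous on $\mathcal A_m$.

### 3.2. Construction of Critical Loads

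We need a uniform Runge approximation that is exact to first order at a prescribed point.

**Lemma 2.** *Let $k\ge2$, let $m$ be large in terms of $k$ and $d$, and let $\varepsilon>0$. There are a finite-dimensional space $E\subset C_c^\infty(\omega)$ and a constant $C_\varepsilon$ with the following property. For $D\in\mathcal D_m$ and $\|\psi\|_{k+2}\le1$, there are loads $f_x\in E$, $x\in\Gamma$, such that:*

1. *$\|f_x\|\le C_\varepsilon$, and $b_{f_x}-\psi$ is flat at $x$;*
2. *the function $(x,y)\mapsto b_{f_x}(y)-\psi(y)$ has norm at most $\varepsilon$ in $W^{k,\infty}(\Gamma\times\Gamma)$;*
3. *the map $x\mapsto f_x$ has $W^{m-3,\infty}$ norm at most $C_\varepsilon(1+\|\psi\|_{m-2})$, when this is finite.*

*Proof.* We first show that $\{b_f:f\in C_c^\infty(\omega)\}$ is dense in $C^{k+1}(\Gamma)$. Choose an integer $j$ such that $F\mapsto b_F$ is continuous from $H_0^j(\Omega)$ to $C^{k+1}(\Gamma)$.

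Let a continuous functional $\Xi$ annihilate the set in question. The distribution $F\mapsto\Xi(b_F)$ on $\Omega$ solves $Lv=0$, because $b_{L\varphi}=0$ for $\varphi\in C_c^\infty(\Omega)$. It is analytic and vanishes on $\omega$, so it is zero. Thus $\Xi(b_F)=0$ for all $F\in H_0^j(\Omega)$.

Let $\psi$ be a polynomial. Since $\Gamma$ is noncharacteristic, a finite Taylor expansion in the normal variable, multiplied by a cutoff, gives $U\in H_0^1(\Omega)$ with $-\partial_\nu U=\psi$ on $\Gamma$ and $LU\in H_0^j(\Omega)$. Hence $\Xi$ annihilates all polynomials, and $\Xi=0$.

Now fix $\varepsilon'>0$. By density, compactness and Lemma 1, there is a finite set of loads such that each pair $(D,\psi)$ in the statement satisfies $\|b_f-\psi\|_{k+1}\le\varepsilon'$ for one of them. Let $E$ be their span.

Approximating a basis of the affine functions gives a linear map $\ell\mapsto f^\ell\in E$ with $\|b_{f^\ell}-\ell\|_{k+1}\le C\varepsilon'|\ell|$. An affine function with $\partial_{\nu(x)}\ell=0$ is determined by its value and tangential gradient at $x$. So, for small $\varepsilon'$, there is a unique such function $\ell_x$ for which $b_f+b_{f^{\ell_x}}-\psi$ is flat at $x$. It solves a uniformly invertible linear system whose coefficients are bounded in $W^{k,\infty}(\Gamma)$ and whose right-hand side is $O(\varepsilon')$ in that space.

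Thus $f_x=f+f^{\ell_x}$ satisfies (1) and (2) for small $\varepsilon'$. Differentiating the same system gives (3). ∎

**Lemma 3.** *There are a finite-dimensional space $E\subset C_c^\infty(\omega)$ and constants $0<c_1<C_1$ with the following property. Let $D\in\mathcal D_m$, $g\in\mathcal G_2(\Gamma)$, $x\in\Gamma$, and let $\tau=P(x)\tau$ have length one. Then some $f\in E$ satisfies*
$$\|f\|\le C_1,\qquad p_f(x)=g(x)\tau,\qquad c_1|y-x|^2\le g(y)-|p_f(y)|\le C_1|y-x|^2\quad\text{on }\Gamma.\tag{3.4}$$

*Proof.* For a large uniform constant $A$, the function
$$\psi_0(y)=g(x)\exp\big(\nabla\log g(x)\cdot(y-x)-A|y-x|^2\big)$$
lies between $g(y)e^{-2A|y-x|^2}$ and $g(y)e^{-|y-x|^2}$, and $\|\psi_0\|_4\le C$. Also, $1-C|y-x|^2\le|P(y)\tau|\le1$. Lemma 2 with $k=2$ gives a load with $|b_f(y)-\psi_0(y)\tau|\le C\varepsilon|y-x|^2$. It suffices to take $\varepsilon$ small. ∎

We call such a load *critical*. Exceeding it slightly produces a concentrated slip.

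**Lemma 4.** *Let $c_2,C_2>0$ and $0<r\le1$. Suppose that $g\in\mathcal G_2(\Gamma)$, $\|f\|\le C_2$ and*
$$c_2|y-x|^2-C_2r^2\le g(y)-|p_f(y)|\le C_2|y-x|^2-c_2r^2\quad\text{on }\Gamma.\tag{3.5}$$
*Put $\phi=\phi_f$, $\tau=p_f(x)/|p_f(x)|$ and $\mathfrak m=\int_\Gamma|\phi|$. Then*
$$\mathfrak m\ge cr^{d+2},\qquad Q(\phi)+\int_\Gamma|y-x|^2|\phi|\le Cr^2\mathfrak m,\qquad\int_\Gamma\big|\phi-|\phi|\tau\big|\le Cr\,\mathfrak m.\tag{3.6}$$

*Proof.* Write $p=p_f$. By (2.2) and (3.5),
$$Q(\phi)+c_2\int_\Gamma|y-x|^2|\phi|+\int_\Gamma(|p||\phi|-p\cdot\phi)\le C_2r^2\mathfrak m .$$
All three terms are nonnegative, which proves the second bound.

Where $\phi\ne0$, put $\hat\phi=\phi/|\phi|$. Since $p$ is Lipschitz and $|p(x)|\ge1/M$,
$$|\hat\phi-\tau|^2\le C\big||p|\hat\phi-p\big|^2+C|y-x|^2\le C(|p|-p\cdot\hat\phi)+C|y-x|^2 .$$
The Cauchy–Schwarz inequality gives the third bound.

For the first bound, note that $|p|-g\ge c_2r^2/2$ when $|y-x|\le cr$. Let $\chi$ be a standard cutoff for this ball, and set $\zeta=\chi p/|p|$. Minimality of $\phi$ gives
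$$a(\mathcal H\phi,\mathcal H\zeta)\ge\int_\Gamma(p\cdot\zeta-g|\zeta|)\ge cr^{d+1}.$$
Energy and Schauder estimates for $F=\nabla\mathcal H\zeta$ give $\|F\|_{L^2}\le Cr^{d/2-1}$ and $\|F\|_{C^{1,1/2}}\le Cr^{-5/2}$. Therefore
$$\|F\|_0\le C\big(r^{-d/2}\|F\|_{L^2}+r^{3/2}\|F\|_{C^{1,1/2}}\big)\le C/r.$$
By Green's formula, $a(\mathcal H\phi,\mathcal H\zeta)\le C\mathfrak m/r$, which completes the proof. ∎

If $f$ is critical, then $f_r=(1+r^2)f$ satisfies (3.5), because
$$g-|p_{f_r}|=(1+r^2)(g-|p_f|)-r^2g .$$

### 3.3. Identifiability and Stability on a Known Boundary

**Proposition 1.** *Two pairs in $\mathcal A_m$ with $W_1=W_2$ on $L^2(\omega)$ coincide.*

*Proof.* The argument for the obstacle is classical. Small loads give $W_1^0=W_2^0$. By polarization, $U_{1,f}=U_{2,f}$ on $\omega$ for all $f\in C_c^\infty(\omega)$. By analyticity, the equality extends to the component $G$ of $\Omega_1\cap\Omega_2$ containing $\omega$.

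If $G\ne\Omega_1$, there is a point $x\in\partial G\cap\Omega_1$, and it lies on $\Gamma_2$. Then $U_{1,f}(x)=0$ for all such $f$. The Green function of $\Omega_1$ with pole $x$ thus vanishes on $\omega$, and hence on $\Omega_1\setminus\{x\}$, which is impossible. So $G=\Omega_1$, and likewise $G=\Omega_2$.

A load that is critical for $g_1$ at $x$ satisfies $|p_f|\le g_2$ by (2.3). Hence $g_1(x)\le g_2(x)$, and equality follows by symmetry. ∎

**Theorem 1.** *In either model, fix a $C^\infty$ obstacle and an integer $m\ge2$. There are a load set $\mathcal F$ and a constant $C$ such that*
$$\|g_1-g_2\|_{L^\infty(\Gamma)}\le C\,\delta^{\,m/(m+d)}\qquad\forall g_1,g_2\in\mathcal G_m(\Gamma).$$

*Proof.* Lemmas 3 and 4 apply, since the obstacle lies in $\mathcal D_{m_0}$ for a larger $M$. Let $\mathcal F$ be the ball of radius $2C_1$ in the space of Lemma 3.

We may assume that $\eta=\|g_1-g_2\|_0=(g_1-g_2)(x)>0$. Interpolation gives $\|g_1-g_2\|_2\le C\eta^{1-2/m}$. Since $x$ is a maximum point,
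$$(g_1-g_2)(y)\ge\eta-C\eta^{1-2/m}|y-x|^2 .$$
Let $f$ be critical for $g_1$ at $x$, and let $r=c_*\eta^{1/m}$ with $c_*$ small. Let $\phi$ be the minimizer for $g_1$ and $f_r$. Using $\phi$ as a competitor for $g_2$, we obtain from (3.6)
$$e_1(f_r)-e_2(f_r)\ge\int_\Gamma(g_1-g_2)|\phi|\ge\frac\eta2\int_\Gamma|\phi|\ge c\eta r^{d+2}.$$

If $0\le t\le1-M\eta-r^2$, then $|p_{tf_r}|\le(1-M\eta)g_1\le\min(g_1,g_2)$, so $W_1(tf_r)=W_2(tf_r)$. The same equality holds for $t\le t_0$. Since $W_1^0=W_2^0$, formula (2.4) gives
$$e_1(f_r)-e_2(f_r)\le C(\eta+r^2)\delta\le Cr^2\delta,$$
where we used $m\ge2$. Thus $\eta r^d\le C\delta$, which is the assertion. ∎

## 4. Simultaneous Recovery of the Boundary and the Coefficient

Throughout this section we assume:

**(H)** The model is (E), or it is (S) with $(d,\kappa)\ne(2,0)$.

### 4.1. An Elliptic Estimate

Fix $s=d+9/2$, so that $H^s(\Gamma)\subset C^4(\Gamma)$. For a kernel $q$ on $\Gamma\times\Gamma$, vector-valued in (E), define
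$$T_qh(x)=\Lambda\big(h\,q(x,\cdot)\big)(x).$$
Call $q$ *flat* if $q(x,\cdot)$ is flat at $x$ for every $x$.

There is $k_0=k_0(d)$ such that, for scalar kernels $\gamma$ and Sobolev indices $t,t'\in[0,d+8]$,
$$\|T_{\gamma q}\|_{H^t\to H^{t'}}\le C\|\gamma\|_{k_0}\|T_q\|_{H^t\to H^{t'}}.\tag{4.1}$$
Indeed, extend $\gamma$ to a periodic function on a cube in $\mathbb R^{2d}$ and expand it in a Fourier series. Each term of $T_{\gamma q}$ is $T_q$ composed on both sides with multiplication by an exponential. The norms of these multiplications grow polynomially, so the series converges absolutely when $k_0$ is large.

With $q_0(x,y)=|y-x|^2$, define an operator $T^0$ and an index $\sigma$ as follows.

| Model | $T^0h$ | $\sigma$ |
|---|---|---|
| (S), $d\ge3$ | $-T_{q_0}h$ | $1$ |
| (S), $d=2$, $\kappa>0$ | $-T_{q_0}h$ | $3$ |
| (E) | $\nabla h-P\Lambda(h\nu)$ | $-1$ |

**Lemma 5.** *For flat $q$ and $t\in\{s-1,s\}$,*
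$$\|T_qh\|_{H^{t+\sigma}}\le C\|q\|_{k_0+2}\|h\|_{H^t}.\tag{4.2}$$
*Moreover,*
$$\|h\|_{H^s}\le C\big(\|T^0h\|_{H^{s+\sigma}}+\|h\|_{H^{s-1}}\big).\tag{4.3}$$

*Proof.* Near $\partial B$, every Sobolev norm of each auxiliary function below is bounded by $C\|h\|_{H^{1/2}}$, by local regularity. Hence $\partial B$ contributes only lower-order terms.

*Identities in the scalar model.* For $x\in\overline\Omega$ set
$$v=\mathcal Hh,\qquad w_i(x)=\mathcal H[(\cdot-x)_ih](x),\qquad z_{ij}(x)=\mathcal H[(\cdot-x)_i(\cdot-x)_jh](x),$$
and let $z=\sum_iz_{ii}$. Equivalently,
$$w_i=\mathcal H(x_ih)-x_iv,\qquad z_{ij}=\mathcal H(x_ix_jh)-x_iw_j-x_jw_i-x_ix_jv.$$
The functions $w_i$ and $z_{ij}$ vanish on $\partial\Omega$, and
$$Lw_i=-2\partial_iv,\qquad Lz_{ij}=-2(\partial_iw_j+\partial_jw_i+\delta_{ij}v).\tag{4.4}$$
Introduce the flat kernels $q_{ij}=(y-x)_i(y-x)_j$ and $q_1=\nu(x)\cdot(y-x)$. On $\Gamma$,
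$$\partial_\nu z_{ij}=T_{q_{ij}}h,\qquad\operatorname{div}w=\nu\cdot\partial_\nu w=T_{q_1}h-h.$$
Since $Lz=-4\operatorname{div}w-2dv$ and $\Delta v=\kappa v$, we obtain
$$L^2z=8\kappa v\ \text{ in }\Omega,\qquad z=0,\quad\partial_\nu z=T_{q_0}h,\quad Lz=(4-2d)h-4T_{q_1}h\ \text{ on }\Gamma.\tag{4.5}$$

*The upper bound in the scalar model.* Let $h\in H^t$ and $n=t+1/2$. Then $v\in H^n$, and (4.4) gives $w\in H^{n+1}$ and $z_{ij}\in H^{n+2}$. Thus $T_{q_{ij}}:H^t\to H^{t+1}$ is bounded.

Given a flat $q$, extend $q(x,\cdot)$ constantly along normals and cut it off. Taylor's formula gives $q=\sum\gamma_{ij}q_{ij}$ with $\|\gamma_{ij}\|_{k_0}\le C\|q\|_{k_0+2}$. By (4.1), estimate (4.2) holds with $1$ in place of $\sigma$.

Let $d=2$. Parametrization by arc length shows that $\|q_{ij}/q_0\|_{k_0}\le C$. So every flat kernel has the form $\gamma q_0$, with $\|\gamma\|_{k_0}\le C\|q\|_{k_0+2}$. Suppose that (4.2) holds with $j\in\{1,2\}$ in place of $\sigma$. By (4.5), $Lz$ has trace in $H^{t+j}$, and $L(Lz)\in H^n$. Hence $Lz\in H^{n+j}$, $z\in H^{n+j+2}$ and $T_{q_0}h\in H^{t+j+1}$, with the corresponding bounds. By (4.1), estimate (4.2) holds with $j+1$. Two such steps give $\sigma=3$.

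*The lower bound in the scalar model.* Let $n=s+1/2$. If $d\ge3$, the Dirichlet estimate for $L^2$ gives
$$\|z\|_{H^{n+2}}\le C\big(\|T_{q_0}h\|_{H^{s+1}}+\|h\|_{H^{s-1}}\big).$$
Also $\|T_{q_1}h\|_{H^s}\le C\|h\|_{H^{s-1}}$. Since $4-2d\ne0$, the last identity in (4.5) yields (4.3).

If $d=2$, then $L^3z=0$, and on $\Gamma$
$$\partial_\nu^2z=-4T_{q_1}h-(\operatorname{div}\nu)T_{q_0}h.$$
By (4.2), $\|T_{q_1}h\|_{H^{s+2}}\le C\|h\|_{H^{s-1}}$. The Dirichlet estimate for $L^3$ therefore gives
$$\|z\|_{H^{n+4}}\le C\big(\|T_{q_0}h\|_{H^{s+3}}+\|h\|_{H^{s-1}}\big).$$
Since $8\kappa v=L^2z$ and $\kappa>0$, estimate (4.3) follows.

*The elastic model.* Estimate (4.2) follows from (4.1), because $\Lambda$ maps $H^t$ to $H^{t-1}$.

Let $v=\mathcal H(h\nu)$ and $\varpi_{ij}=\partial_iv_j-\partial_jv_i$. The Lamé system gives
$$\Delta\varpi=0,\qquad(\lambda+2)\partial_j\operatorname{div}v=-\sum_i\partial_i\varpi_{ij}.$$
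On $\Gamma$ we have $P\varpi P=0$, by the symmetry of the second fundamental form, and $\varpi\nu=T^0h$. Thus $T^0h$ determines the full trace of $\varpi$. With $n=s+1/2$, it follows that
$$\|\varpi\|_{H^{n-1}}+\|\operatorname{div}v\|_{H^{n-1}}\le C\big(\|T^0h\|_{H^{s-1}}+\|h\|_{H^{1/2}}\big).$$
The tangential trace of $v$ vanishes on $\partial\Omega$. For such fields, the div–curl estimate [14] reads
$$\|v\|_{H^n}\le C\big(\|\varpi\|_{H^{n-1}}+\|\operatorname{div}v\|_{H^{n-1}}+\|v\|_{L^2}\big).$$
Taking traces proves (4.3). ∎

### 4.2. Stability of the Linearized Problem

For a finite-dimensional space $E\subset C_c^\infty(\omega)$, set
$$\mathcal N_E(h)=\sup\{|\mathcal L_fh(x)|:\ x\in\Gamma,\ f\in E,\ \|f\|\le1,\ p_f\text{ flat at }x\}.$$
This quantity increases with $E$.

**Proposition 2.** *There is a finite-dimensional $E$ such that, for all $D\in\mathcal D_m$ and all $h$ satisfying the bound in (2.1),*
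$$\|h\|_4\le C\,\mathcal N_E(h)^\vartheta,\qquad\vartheta=1-\frac{d+8}{m-3}.$$

*Proof. High frequencies.* Use Lemma 2 with $k=k_0+2$.

In (S), apply it to $1$, $y_i$ and $|y|^2$, and combine the resulting loads with coefficients $|x|^2$, $-2x_i$ and $1$. This gives loads $f_x$ with $b_{f_x}(y)=q_0(x,y)+q(x,y)$. In (E), apply it to $\nu$, which gives $b_{f_x}(y)=\nu(y)+q(x,y)$. In both cases $q$ is flat, $\|q\|_{k_0+2}\le C\varepsilon$, and $p_{f_x}$ is flat at $x$.

Put $Th(x)=\mathcal L_{f_x}h(x)$. By (3.1) and the observation following it,
$$Th=T^0h-PT_qh+hY.$$
Here $Y=0$ in (S), while in (E) the field $Y$ depends only on $\nu$ and the curvature. Fix $\varepsilon$ small. Lemma 5 and interpolation give
$$\|h\|_{H^s}\le C_3\big(\|Th\|_{H^{s+\sigma}}+\|h\|_{L^2}\big).\tag{4.6}$$

*Low frequencies.* We claim that for every nonzero $h\in H^s$ there are $x\in\Gamma$ and a smooth $\psi$ vanishing near $x$ such that $P\Lambda(h\psi)(x)\ne0$.

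Choose a small open set $O\subset\Gamma$ on which $h\ne0$, and a nonzero $\varphi=P\varphi\in C^3(\Gamma)$ supported away from $\overline O$. If the claim fails, then $a(\mathcal H(h\psi),\mathcal H\varphi)=0$ for all $\psi$ supported in $O$. By symmetry of $a$, the conormal derivative of $\mathcal H\varphi$ vanishes on $O$, as does its trace. Its extension by zero across $O$ is then an analytic solution. Hence $\mathcal H\varphi=0$, a contradiction.

Now consider the pairs $(D,h)$ with $\|h\|_{H^s}=1$ and $\|h\|_{L^2}\ge1/(2C_3)$. They are relatively compact when $h$ is measured in $C^3$, and every limit has $0\ne h\in H^s$. By Schauder estimates, $P\Lambda(h\psi)$ depends continuously on $(D,h)$. A finite covering therefore gives $c_3>0$ such that each pair admits $x$ and $\psi$, vanishing near $x$, with
$$\|\psi\|_4\le1,\qquad|P\Lambda(h\psi)(x)|\ge c_3.$$
Enlarge $E$ by Lemma 2, with $k=2$ and accuracy $\varepsilon_1$. We obtain $f\in E$ with $\|f\|\le C_{\varepsilon_1}$, $b_f$ flat at $x$, and $\|b_f-\psi\|_2\le\varepsilon_1$. Since $\Lambda:W^{2,\infty}\to L^\infty$ is bounded, for small $\varepsilon_1$ we have
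$$|\mathcal L_fh(x)|=|P\Lambda(hb_f)(x)|\ge c_3/2.$$
Thus $\mathcal N_E(h)\ge c$ for these pairs. If instead $\|h\|_{L^2}<\|h\|_{H^s}/(2C_3)$, the last term of (4.6) is absorbed. By homogeneity, every $h\in H^s$ satisfies
$$\|h\|_{H^s}\le C\big(\|Th\|_{H^{s+\sigma}}+\mathcal N_E(h)\big).$$

*Interpolation.* By definition, $\|Th\|_0\le C\mathcal N_E(h)$. If $\|h\|_{m-1}\le C$, then Schauder estimates and Lemma 2(3) give $\|Th\|_{m-3}\le C$ and $\mathcal N_E(h)\le C$. Hence $\|Th\|_{d+8}\le C\mathcal N_E(h)^\vartheta$. Since $s+\sigma<d+8$, the proposition follows. ∎

### 4.3. Global Hölder Stability

**Theorem 2.** *Assume (H) and let $0<\theta<1$. There is an integer $m=m(d,\theta)$ with the following property. For every $M\ge2$ there are a load set $\mathcal F$ and a constant $C$ such that*
$$\operatorname{dist}\big((D_1,g_1),(D_2,g_2)\big)\le C\Big(\sup_{f\in\mathcal F}|W_1(f)-W_2(f)|\Big)^\theta$$
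*for all $(D_1,g_1),(D_2,g_2)\in\mathcal A_m$.*

*Proof.* Let $E$ be the sum of the spaces in Lemma 3 and Proposition 2. For now, let $\mathcal F$ be its ball of radius $4C_1$. We first assume that the two pairs are related by (2.1), with $0<\rho\le\rho_0$ and $\rho_0$ small.

*Pointwise information from the data.* Fix $x\in\Gamma_1$ and a unit vector $\tau=P(x)\tau$. Let $f^\tau$ be the corresponding critical load for the first pair. Let $f'\in E$ be such that $p_{f'}$ is flat at $x$ and $\|f'\|\le c_4$. If $c_4$ is small, then $f=f^\tau+f'$ satisfies (3.4) with constants $c_1/2$ and $2C_1$.

Let $K\rho\le r^2\le1$, with $K$ a large constant. The load $f_r\in\mathcal F$ satisfies (3.5) for the first pair. By Lemma 1, the function $g-|p_{f_r}|$ changes by $O(\rho)$ when we pass to the second pair. So $f_r$ also satisfies (3.5) for that pair, at $\Phi(x)$.

Let $\phi_1$ and $\phi_2$ minimize $I_{f_r}$ and $\tilde I_{f_r}$. By Lemma 4 and (3.2), both satisfy (3.6) on $\Gamma_1$. The same $\tau$ serves for both, since the directions of $p_f(x)$ and $\tilde p_f(x)$ differ by $O(\rho)$ and $\rho\le r$.

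Put
$$\Theta=\tilde g(x)-\tau\cdot\tilde p_f(x)=(\tilde g-g)(x)-\tau\cdot(\tilde p_f-p_f)(x).$$
By (3.2) and (3.6), for $j=1,2$,
$$\begin{aligned}
\tilde I_{f_r}(\phi_j)-I_{f_r}(\phi_j)&=\tfrac12(\tilde Q-Q)(\phi_j)+\int_\Gamma\Big((\tilde g-g)|\phi_j|-(1+r^2)(\tilde p_f-p_f)\cdot\phi_j\Big)\\
&=\big(\Theta+O(\rho r)\big)\int_\Gamma|\phi_j|.
\end{aligned}$$
By minimality, $e_2(f_r)-e_1(f_r)$ is at most this quantity for $j=1$, and at least this quantity for $j=2$. The lower bound in (3.6) and estimate (2.5) now give
$$|\tilde g(x)-\tau\cdot\tilde p_{f^\tau+f'}(x)|\le C\mu,\qquad\mu:=\rho r+\delta r^{-d-2}.\tag{4.7}$$

*Recovery of the boundary.* Subtracting the case $f'=0$ in (4.7) gives $|\tau\cdot\tilde p_{f'}(x)|\le C\mu$. Since $\tau$ is arbitrary, $|p_{2,f'}(\Phi(x))|\le C\mu$. By (3.3),
$$\mathcal N_E(h)\le C(\mu+\rho^2)\le C\mu.$$
Proposition 2 then gives $\|h\|_4\le C\mu^\vartheta$.

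*Recovery of the coefficient.* Estimate (4.7) with $f'=0$, together with (3.2), gives
$$\|g_2\circ\Phi-g_1\|_0\le C(\mu+\|h\|_4).$$
This difference is bounded in $W^{m-1,\infty}$. Interpolation yields $\rho\le C\mu^{\vartheta^2}$ when $\mu\le1$, and that bound is trivial when $\mu>1$. Writing $\vartheta^{-2}=1+\beta$, we have proved
$$\rho^{1+\beta}\le C\big(\rho r+\delta r^{-d-2}\big)\qquad\text{whenever }K\rho\le r^2\le1.$$

Choose $m$ so large that $\beta<1/4$ and $1+(2d+5)\beta\le1/\theta$. Take $r=\rho^{2\beta}$. For small $\rho_0$, this choice is admissible and the first term on the right is absorbed. Hence $\rho^{1+(2d+5)\beta}\le C\delta$, and
$$\operatorname{dist}\big((D_1,g_1),(D_2,g_2)\big)\le\rho\le C\delta^\theta.\tag{4.8}$$

*Removal of the closeness assumption.* Choose increasing load sets $\mathcal F_n\supset\mathcal F$ whose union is dense in $L^2(\omega)$. We claim that, for some $n$, the inequality $\sup_{\mathcal F_n}|W_1-W_2|\le1/n$ implies (2.1) with $\rho\le\rho_0$.

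Otherwise, compactness gives two convergent sequences of pairs that violate this implication. By continuity of $W$, their limits have the same data on $L^2(\omega)$. They coincide by Proposition 1. Then (2.1) eventually holds and $\rho\to0$, a contradiction.

Replace $\mathcal F$ by this $\mathcal F_n$, which can only increase $\delta$. If $\delta\le1/n$, then (4.8) applies. If $\delta>1/n$, the assertion holds because $\mathcal A_m$ has finite diameter. ∎

### 4.4. Signorini Obstacles

In model (S), now let $u_f$ minimize $\frac12a(v,v)-\int_\omega fv$ over all $v\in V$ with $v\ge0$ on $\Gamma$. Define $W$ as before.

**Theorem 3.** *Let $(d,\kappa)\ne(2,0)$, $0<\theta<1$ and $m=m(d,\theta)$. There are a load set and a constant $C$ such that the Hausdorff distance between the boundaries of any two Signorini obstacles in $\mathcal D_m$ is at most $C\delta^\theta$.*

*Proof.* Use the reduction of Section 2.3 with $g=0$ and the constraint $\phi\ge0$. Then (2.2) holds, $e=-\frac12(W-W^0)$, and $\phi_f=0$ whenever $p_f\le0$.

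Fix a nonzero $f_*\ge0$ in $C_c^\infty(\omega)$. By Hopf's lemma and compactness, $p_{f_*}\ge c$ uniformly. Thus $W=W^0$ on a fixed ball around $-f_*$. Take $\mathcal F$ with $-f_*$ in its relative interior. Second differences of the quadratic form $W_1^0-W_2^0$ at $-f_*$ show that it is $O(\delta)$ on $\mathcal F$, which gives (2.5). Likewise, $W_1=W_2$ implies $W_1^0=W_2^0$, so the proof of Proposition 1 determines $D$.

Lemma 2, applied to $-|y-x|^2$, gives loads with
$$c|y-x|^2\le-p_f(y)\le C|y-x|^2.$$
Use them as critical loads, and set $f_r=f+r^2f_*$, enlarging $\mathcal F$ to contain the loads used. Then $-p_{f_r}$ obeys the bounds in (3.5). Since $\phi\ge0$, the proof of Lemma 4 gives (3.6), with $\tau=1$ and $\zeta=\chi$. The proof of Theorem 2 now applies with $g=\tilde g=0$. ∎

## 5. Limits of Stability and Reconstruction by ADMM

### 5.1. Instability Results

This subsection concerns model (S). We first show that (H) is necessary.

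**Proposition 3.** *Let $d=2$, $\kappa=0$, $m\ge3$, and let $M$ be large. For all large $k$, there are two pairs in $\mathcal A_m$ at distance at least $k^{-m-2}$ such that*
$$|W_1(f)-W_2(f)|\le Ce^{-ck}\|f\|^2\qquad\forall f\in L^2(\omega).$$

*Proof.* After a translation, take $D_1=\{z\in\mathbb C:|z|<R\}$ with $\{|z|\le3R\}\subset B\setminus\overline\omega$, and let $g_1=1$. Let $\chi$ be a cutoff that equals $1$ for $|z|\le2R$ and is supported in $\{|z|<3R\}$. On $\overline\Omega_1$, set
$$\Psi(z)=z+k^{-m-2}\chi(z)(R/z)^k.$$
Then $\|\Psi-\mathrm{id}\|_{m+1}\le C/k$. Define $\Omega_2=\Psi(\Omega_1)$ and $g_2\circ\Psi=1/|\Psi'|$. Both pairs are admissible, and $\Psi(R)\in\Gamma_2$ is at distance $k^{-m-2}$ from $\Gamma_1$.

Pulling back by $\Psi$ preserves the load and turns the second friction functional into the first. It preserves the Dirichlet integrand where $|z|\le2R$, by conformality. Elsewhere, it changes the coefficients by $O(e^{-ck})$. Comparing the two variational inequalities gives $\|u_{2,f}\circ\Psi-u_{1,f}\|_{H^1}\le Ce^{-ck}\|f\|$. ∎

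The next result bounds the exponent in Theorem 1 and shows that the theorem depends on the exact friction law.

**Proposition 4.** *Fix a $C^\infty$ obstacle, an integer $m\ge2$ and any load set $\mathcal F$, of dimension $N$.*

1. *Theorem 1 fails for every exponent larger than $m/(m+d-1)$.*
2. *Replace $|v|$ in Problem (PV) by $\sqrt{v^2+\alpha^2}$, with $\alpha>0$ fixed. For every small $\eta>0$ there are $g_1,g_2\in\mathcal G_m(\Gamma)$ such that*
$$\|g_1-g_2\|_0\ge\eta,\qquad\delta\le\exp\big(-c\,\eta^{-(d-1)/(m(N+1))}\big).$$

*Proof.* Let $Z\in V$ solve $a(Z,v)=\int_\Gamma v$ for all $v\in V$. It is smooth and nonnegative.

(1) The difference $w=u_1-u_2$ satisfies $a(w,v)=-\int_\Gamma(g_1s_1-g_2s_2)v$, where $s_j\in\partial|\cdot|(u_j)$. Test with $v=Zw/\sqrt{w^2+\varepsilon^2}$, use $(s_1-s_2)w\ge0$, and let $\varepsilon\to0$. This gives
$$\int_\Gamma|w|=a(Z,|w|)\le\int_\Gamma Z|g_1-g_2|.$$
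By (2.2), $\delta\le C\|g_1-g_2\|_{L^1}$. Take $g_1=1$ and add a bump of radius $r$ and height $cr^m$. Then $\delta\le Cr^{m+d-1}$, which proves (1).

(2) The trace of the state solves $\Lambda\phi+g\beta(\phi)=p_f$, where $\beta(t)=t/\sqrt{t^2+\alpha^2}$. The function $\beta$ is bounded and holomorphic for $|\operatorname{Im}t|<\alpha/2$. Since $\beta'(\phi)\ge0$, the maximum principle bounds $(\Lambda+g\beta'(\phi))^{-1}$ on $L^\infty(\Gamma)$, uniformly in $g$ and $f$.

For a complex increment $f'$ in the span of $\mathcal F$, the increment $\psi$ of the trace must solve
$$\psi=(\Lambda+g\beta'(\phi))^{-1}\Big[p_{f'}-g\big(\beta(\phi+\psi)-\beta(\phi)-\beta'(\phi)\psi\big)\Big].$$
For small $f'$, this is a uniform contraction on a small ball of $L^\infty(\Gamma;\mathbb C)$. Hence $W$ extends holomorphically to a polydisc around each point of $\mathcal F$, with radius and bound independent of $g$.

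Cover $\mathcal F$ by finitely many polydiscs of half that radius. On each, truncate the Taylor series at degree $C\log(1/\varepsilon)$ and round its coefficients. This covers the set of all data by at most $\exp(C\log^{N+1}(1/\varepsilon))$ sets of diameter $\varepsilon$.

On the other hand, adding disjoint bumps of radius $C\eta^{1/m}$ to the constant $1$ produces at least $\exp(c\eta^{-(d-1)/m})$ elements of $\mathcal G_m(\Gamma)$ that are $\eta$-separated. The pigeonhole principle gives (2). ∎

### 5.2. Reconstruction from Finitely Many Noisy Values

The estimates apply to the strategy of [13], in which the exact state is replaced by finitely many ADMM steps. Fix a penalty $\gamma>0$ and start from $\phi^0=\xi^0=0$. At each step, find $u^{n+1}\in V$ from
$$a(u^{n+1},v)+\int_\Gamma\big(\xi^n+\gamma(u^{n+1}-\phi^n)\big)\cdot v=\int_\omega f\cdot v\qquad\forall v\in V.$$
Let $\xi^{n+1}$ be the pointwise projection of $\xi^n+\gamma u^{n+1}$ onto the ball of radius $g$, and put $\phi^{n+1}=u^{n+1}+(\xi^n-\xi^{n+1})/\gamma$. Denote by $W^{(n)}$ the work computed from the mean of $u^1,\dots,u^n$.

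**Corollary 1.** *In the setting of Theorem 2, let $W^{\rm obs}$ agree with the data of $(D,g)\in\mathcal A_m$ up to an error $\varepsilon$ on a finite $\varepsilon$-net of $\mathcal F$. Let $(\hat D,\hat g)\in\mathcal A_m$ minimize the maximum of $|W^{(n)}-W^{\rm obs}|$ over this net, up to an error $\varepsilon$. Then*
$$\operatorname{dist}\big((\hat D,\hat g),(D,g)\big)\le C\big(\varepsilon+n^{-1/2}\big)^\theta .$$

*Proof.* We use the classical energy identity for ADMM, as in [10]. Let $u$ and $\xi$ be the exact state and friction force for any admissible pair, and put $z^n=\xi^n-\xi+\gamma(\phi^n-u)$. With norms in $L^2(\Gamma)$,
$$\|z^n\|^2-\|z^{n+1}\|^2=2\gamma\,a(u^{n+1}-u,u^{n+1}-u)+2\gamma\int_\Gamma(\xi^n-\xi)\cdot(\phi^n-u)+\gamma^2\|\phi^n-u^{n+1}\|^2 .$$
The middle term is nonnegative by monotonicity. Summation and convexity give $|W^{(n)}-W|\le Cn^{-1/2}$, uniformly on $\mathcal A_m\times\mathcal F$.

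The exact data of the two pairs therefore differ by at most $C(\varepsilon+n^{-1/2})$ on the net. The same bound holds on $\mathcal F$, since $W$ is uniformly Lipschitz there. Theorem 2 completes the proof. ∎

## 6. Conclusion

A finite-dimensional family of remote loads determines a friction boundary and its coefficient with a Hölder exponent arbitrarily close to one. This holds in isotropic elasticity and in the scalar model, except for the planar Laplacian. The information comes from loads under which most of the boundary sticks, and in the scalar model the stability is lost under the usual analytic smoothing of the law.

The dimension of the load space, the load amplitudes and the constants are obtained by compactness. They are not explicit and may be large. On a known boundary, the optimal exponent in the scalar model lies between $m/(m+d)$ and $m/(m+d-1)$, and we have not determined it. Coulomb friction, and friction surfaces that meet the clamped boundary, are not covered.
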